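# A Sharp Condition for Equality-Constrained Subspace Clustering under Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when sparse subspace clustering (SSC), with zero-filling and an exact self-representation constraint, makes no false connections. The data come from random subspaces of $\mathbb R^n$. The sampling pattern is deterministic, satisfies explicit regularity conditions, and reveals any fixed fraction $p\in(0,1)$ of the entries. Suppose that there are $N$ points in all and $\rho pn+1$ points per subspace. For the variant that fits only the observed entries of each point, we prove a sharp threshold at $(1-p)\log^2\rho=2\log N$. Above it, the connected components of the affinity graph are exactly the true clusters. Below it, false connections occur. In the same model, the in-radius condition of Wang, Aeron and Aggarwal is violated on both sides of the threshold, and the variant that also fits the filled zeros makes false connections on both sides.

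## I. Introduction

This paper concerns the clustering of partially observed points that lie in a union of subspaces. SSC [2], [3] writes each point as a combination of the others with least $\ell_1$ norm, and then applies spectral clustering to the coefficients. Wang, Aeron and Aggarwal [1] analyzed two versions of SSC for incomplete data. SSC-EWZF fills the missing entries with zeros. SSC-EWZF-OO also restricts each linear program to the observed coordinates of the point being represented.

The main theorem of [1] rules out false connections for SSC-EWZF-OO when a dual incoherence is smaller than an in-radius. This condition is only sufficient, and it involves the solution of a linear program. It also leaves open whether a cluster splits into several components, which can happen for SSC [10]. Two further questions are left open in [1]: which version is better, and why additional points help.

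The later guarantees that we know of concern other algorithms. Tsakiris and Vidal [5] treat the Lasso versions of [4], and Charles, Jalali and Willett [6] treat the Lasso version without restriction. For random $d$-dimensional subspaces, both allow a missing fraction of order $1/d$, up to a logarithm. Heckel and Bölcskei [7] show that correlation thresholding tolerates a number of missing entries that is linear in $n$ up to a logarithmic loss. Soltanolkotabi [8] treats random erasures with a bias-corrected program. These are sufficient conditions for the absence of false connections. Exact clustering under noise is obtained in [11] by adding a post-processing step.

We analyze the two algorithms of [1] without modification, in the Gaussian model used for the experiments of [1]. We replace the in-radius condition by an explicit condition that is asymptotically necessary and sufficient. It allows any fixed fraction of missing entries, and it yields exact clustering from $n^{1+o(1)}$ points per subspace. We also prove that the in-radius condition and SSC-EWZF both fail in this model. Our results are asymptotic and require random data, a regular pattern and growing $d$. They therefore do not cover every case treated in [1], [5], [6].

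The proof first bounds the optimal value and then locates the optimizer. G. Wang, Donhauser and Yang [12] use this plan for minimum $\ell_1$ interpolation with i.i.d. Gaussian features, and their value estimate has the same second-order term as ours. We must locate the dual optimizer, and our matrix has dependent entries. For this we use Gordon's comparison inequality [13]; see [14] for another extension to unequal covariances. We also separate large from small coordinates, as in the universality argument of [15].

Section II gives the model, Section III the algorithms, and Section IV the results. Section V concludes. The appendices contain the proofs.

## II. Problem set-up

There are $L\ge2$ classes of $M+1$ points each, and $N=L(M+1)$. Class $\ell$ has a basis $U^{(\ell)}\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/d)$ entries, so its subspace is uniformly distributed. Point $j$ of this class is $U^{(\ell)}a_j$ with $a_j\sim\mathcal N(0,I_d)$. All these variables are independent.

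Point $j$ is observed on a deterministic set $\Omega_j\subset[n]$. Its zero-filled version is
$$y_j=I_{\Omega_j}U^{(\ell)}a_j ,$$
where $I_\Omega$ is the projection onto the coordinate subspace $\mathbb R^\Omega$. Let $J_i$ be the set of the $M$ other points in the class of $i$. Fix $p\in(0,1)$ and put
$$q=1-p,\qquad \rho=\frac{M}{pn}.$$

We use the following notation as $n\to\infty$.

1. A deterministic sequence is *negligible* if it tends to zero faster than every power of $1/\log n$. The letter $\varepsilon$ denotes negligible sequences, which may change from line to line.
2. $\tilde O(\cdot)$ hides a fixed power of $\log n$. Constants may depend on $p$.
3. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. All such bounds below are uniform in the indices, so we may intersect polynomially many of these events.
4. $\|\cdot\|$ is the Euclidean or spectral norm, $\circ$ is the entrywise product, and $\hat a=a/\|a\|$. The letter $h$ denotes a standard normal variable.

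Throughout we assume that
$$1/d\ \text{ and }\ d/n\ \text{ are negligible},\qquad N\le n^{O(1)},\qquad \rho\ge2 .\tag{1}$$
For example, $d=\lfloor n^\alpha\rfloor$ is allowed for every $\alpha\in(0,1)$.

Encode the pattern by the $n\times N$ matrix $\Xi$ with columns $\xi_j$ and entries
$$\xi_{rj}=\frac{\mathbf 1\{r\in\Omega_j\}-p}{\sqrt{pq}} .$$
Let $B_i$ be its submatrix with rows $\Omega_i$ and columns $J_i$.

**Definition 1 (Regular pattern).** The pattern is *regular* if the following hold for some $\Lambda$ with $1\le\Lambda=\tilde O(1)$.

- **(R1)** For all $i\ne j$, we have $|\Omega_i|=pn\pm\Lambda\sqrt n$ and $|\Omega_i\cap\Omega_j|=p^2n\pm\Lambda\sqrt n$. Each coordinate is observed in $pM\pm\Lambda\sqrt M$ points of each class.
- **(R2)** Every submatrix of $\Xi$ with at most $n$ columns has norm at most $\Lambda\sqrt n$.
- **(R3)** Let $B$ be any of the matrices $B_i$ or $B_i^\top$, with columns $(b_j)_{j\in C}$. For all $\alpha\in\mathbb R$ and all $w$ with at most $n/\Lambda$ nonzero entries,
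$$\frac1{|C|}\sum_{j\in C}|\alpha+\langle b_j,w\rangle|\ \ge\ \frac1\Lambda\sqrt{\alpha^2+\|w\|^2}.$$

Condition (R3) is a sparse form of the permeance statistic of [16], whose relevance was suggested in [1]. The definition involves only the pattern and the class labels.

## III. Algorithm

For each $i$, both algorithms of [1] solve
$$\min\|c\|_1\quad\text{subject to}\quad \sum_{j\ne i}c_jI_\Omega y_j=y_i. \tag{2}$$

**Algorithm SSC-EWZF** uses $\Omega=[n]$.

**Algorithm SSC-EWZF-OO** uses $\Omega=\Omega_i$.

The minimizers form the columns of a matrix $\mathbf C$, and spectral clustering is applied to the graph with weights $|\mathbf C|+|\mathbf C|^\top$. If the components of this graph are the classes, spectral clustering recovers the classes and their number [18].

We say that point $i$ *passes* if (2) is feasible and all its minimizers are supported in $J_i$. It *fails* if no minimizer is supported in $J_i$.

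The *reduced program* is (2) with $c$ supported in $J_i$. Its dual is
$$\max_{v\in\mathbb R^\Omega}\langle y_i,v\rangle\quad\text{subject to}\quad|\langle y_j,v\rangle|\le1\quad(j\in J_i).\tag{3}$$

## IV. Analysis of the Algorithms

### A. A Sharp Condition for SSC-EWZF-OO

**Theorem 1.** *Assume (1), let the pattern be regular, and put*
$$\Gamma=\frac{(1-p)\log^2\rho}{\log N}.$$
*For SSC-EWZF-OO, each of the following holds with probability tending to one.*

*(a) If $\liminf\Gamma>2$, every point passes. Moreover, for every choice of minimizers, the components of the affinity graph are exactly the classes.*

*(b) If $\limsup\Gamma<2$, some point fails.*

*(c) Any given point passes if $\liminf\Gamma>1$, and fails if $\limsup\Gamma<1$.*

*Proof.* See Appendices B–D. ∎

The critical number of points per subspace is therefore
$$pn\,\exp\left((1+o(1))\sqrt{\frac{2\log N}{1-p}}\right).$$
This is $n^{1+o(1)}$, but it exceeds $n$ times every power of $\log n$. The expression does not involve $d$.

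The threshold increases as $p$ approaches one. The reason is that, in directions orthogonal to the subspace, the dual vector is constrained only by the errors that zero-filling creates. Fewer erasures allow a longer dual vector, which correlates more with the other classes. Complete data are a separate case, because the dual vector can then be chosen inside the subspace.

We next compare Theorem 1 with [1, Theorem 1]. Let $v_i$ solve (3) with $\Omega=\Omega_i$. Let $r_i$ be the in-radius, within $\mathbb R^{\Omega_i}$, of $\operatorname{conv}\{\pm I_{\Omega_i}y_j:j\in J_i\}$. After an orthogonal change of coordinates, the condition of [1] for point $i$ reads
$$\mu_i:=\max_{j\notin J_i\cup\{i\}}\frac{|\langle y_j,v_i\rangle|}{\|v_i\|}<r_i .$$

**Theorem 2.** *Assume (1) and let the pattern be regular. For any given $i$, with probability tending to one,*
$$\mu_i\ge\big((1-p)^{-1/2}-o(1)\big)\,r_i .$$

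*Proof.* See Appendix E. ∎

Thus the in-radius condition is violated even when the algorithm clusters exactly.

### B. Failure of SSC-EWZF

**Theorem 3.** *Assume (1) and let the pattern be regular. For SSC-EWZF, any given point fails with probability tending to one.*

*Proof.* See Appendix F. ∎

Above the threshold of Theorem 1, restricting to the observed coordinates changes the outcome from almost all points failing to all points passing. This agrees with the ordering of the two algorithms in the experiments of [1]. Failure here means a false connection, and spectral clustering may still tolerate some false connections.

### C. A Special Scenario: Independent Sampling

**Corollary 1.** *Assume (1), and observe each entry with probability $p$, independently of the other entries and of the data. Then the pattern is regular w.o.p., so Theorems 1–3 apply.*

*Proof.* See Appendix G. ∎

For example, if 99% of the entries are erased at random, SSC-EWZF-OO clusters exactly from $n^{1.01}$ points per subspace with probability tending to one.

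## V. Conclusions

For regular patterns and Gaussian data, SSC-EWZF-OO produces the correct graph components when $(1-p)\log^2\rho$ exceeds $2\log N$, and the constant $2$ is optimal. Additional points help because they shorten the dual vector, whose norm is of order $1/\log\rho$. The corresponding thresholds for deterministic subspaces and for bounded $d$ are not determined here.

## Appendix A: Prior Results

We use the following standard tools, all found in [17]: the Chernoff and Bernstein inequalities, symmetrization, the Slepian and Sudakov–Fernique inequalities, and singular value bounds for matrices with independent subgaussian entries. We also use Gaussian concentration: a $1$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $1$, and $\mathbb P(|F-\mathbb EF|>u)\le2e^{-u^2/2}$. In particular, if $f$ is independent of a basis $U$, then w.o.p.
$$\|U^\top f\|=(1+o(1))\|f\|.\tag{4}$$

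**Lemma 1** (see [3], [9]). *Suppose that the reduced program is feasible. If some solution $v$ of (3) has $|\langle y_j,v\rangle|<1$ for all $j$ in other classes, then $i$ passes. If $i$ does not fail, some solution of (3) has $|\langle y_j,v\rangle|\le1$ for all such $j$.*

*Proof.* In the first case $v$ is optimal for the dual of (2), and complementary slackness applies. In the second case the full and reduced programs have the same value, so any dual solution of (2) solves (3). ∎

**Lemma 2** (Gordon [13]). *Let $(P_{ab})$ and $(Q_{ab})$ be finite centered Gaussian arrays with*
$$\mathbb E(P_{ab}-P_{a'b'})^2\le\mathbb E(Q_{ab}-Q_{a'b'})^2,$$
*with equality when $a=a'$. Then, for any constants $f_a$,*
$$\mathbb E\min_a\max_b(P_{ab}+f_a)\ge\mathbb E\min_a\max_b(Q_{ab}+f_a).$$

*Proof.* We recall the interpolation argument (cf. [19]) to cover the shifts $f_a$. Put
$$F(x)=-\beta^{-1}\log\sum_a\Big(\sum_be^{\beta(x_{ab}+f_a)}\Big)^{-1}.$$
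The Hessian of $F$ has zero row sums, and its entries with $a\ne a'$ are nonnegative. Take $P$ and $Q$ independent. By Gaussian integration by parts, the derivative in $u$ of $\mathbb EF(\sqrt uP+\sqrt{1-u}\,Q)$ is
$$\tfrac14\sum\big[\mathbb E(Q_{ab}-Q_{a'b'})^2-\mathbb E(P_{ab}-P_{a'b'})^2\big]\,\mathbb E\,\partial_{ab}\partial_{a'b'}F\ \ge0 .$$
Let $\beta\to\infty$. ∎

**Lemma 3.** *Let $Z_1,\dots,Z_l$ be jointly Gaussian standard variables with pairwise correlations at most $\delta\in[0,1)$. Then*
$$\mathbb P(\max_iZ_i>\theta)\ge0.99\,(1-e^{-l\omega}),\qquad \omega=\mathbb P\Big(h>\frac{\theta+3\sqrt\delta}{\sqrt{1-\delta}}\Big).$$
*If $\theta\to\infty$ and $\delta\to0$, then $\omega=e^{-(1+o(1))\theta^2/2}$.*

*Proof.* By Slepian's inequality we may take $Z_i=\sqrt\delta\,h_0+\sqrt{1-\delta}\,h_i$ with independent standard normal $h_0,\dots,h_l$. Restrict to the event $h_0\ge-3$. ∎

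A *circuit* is a minimal linearly dependent family.

**Lemma 4.** *Consider finitely many independent centered Gaussian vectors, whose distributions have the subspaces $E_j$ as supports. Almost surely, the span of every circuit contains $E_j$ for each member $j$ of the circuit.*

*Proof.* Each member lies in the span of the others. Conditionally on the others, this has probability zero unless their span contains $E_j$. ∎

## Appendix B: A Uniform Lower Bound

For $\varrho\ge1$, define $t\ge0$ by $\mathbb P(|h|>t)=1/\varrho$, and put
$$\psi(h)=\operatorname{sign}(h)(|h|-t)_+,\qquad s=\varrho\,\mathbb E\psi(h)^2,\qquad \mu=\varrho\,\mathbb E|\psi(h)| .$$
Integration by parts gives
$$s+t\mu=\varrho\,\mathbb E[h\psi(h)]=1.\tag{5}$$
If $\varrho=1$, then $s=1$. As $\varrho\to\infty$, the Gaussian tail estimate gives
$$t^2\sim2\log\varrho,\qquad s\sim2/t^2.\tag{6}$$
For $3/2\le\varrho\le n^{O(1)}$, both $t$ and $1-s$ are bounded away from zero, while $t$ and $1/s$ are $\tilde O(1)$.

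Fix $i$ and write $m=|\Omega_i|$. Let $B$ be $B_i$ or $B_i^\top$, with row set $R$ and columns $(b_j)_{j\in C}$. In this appendix $\varrho=|C|/m$. Let $V\in\mathbb R^{R\times d}$ have independent $\mathcal N(0,1/d)$ entries. For $x=(z,w)\in\mathbb R^d\times\mathbb R^R$ define
$$T_jx=z+V^\top(b_j\circ w).$$

Put $k=\lceil n/\sqrt d\rceil$. Let $\mathcal X_l$ be the set of triples $x=(z,w^\sharp,w^\flat)$ of norm at most one such that $w^\sharp$ and $w^\flat$ have disjoint supports and
$$|\operatorname{supp}w^\sharp|\le k,\qquad|\operatorname{supp}w^\flat|\le l,\qquad\|w^\flat\|_\infty\le k^{-1/2}.$$
We write $w=w^\sharp+w^\flat$ and $x^\sharp=(z,w^\sharp)$. When only $w$ is given, $w^\sharp$ consists of its $k$ entries of largest magnitude. With this convention, every unit vector $(z,w)$ with $n$-sparse $w$ belongs to $\mathcal X_n$.

For $l\le2n$, the set $\mathcal X_l$ has nets of any inverse-polynomial mesh with $e^{O(n\log n)}$ elements. All functions of $x$ that we bound on these nets are $n^{O(1)}$-Lipschitz w.o.p., so the bounds extend to $\mathcal X_l$.

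**Lemma 5.** *W.o.p., the following hold for all $S\subset C$ with $|S|\le2n$. If $w$ is $3n$-sparse, then*
$$\sum_{j\in S}\|T_jx\|^2\le\tilde O(n)\|x\|^2.\tag{7}$$
*If $x\in\mathcal X_{2n}$, then*
$$\sum_{j\in S}|D_j(x)|\le\varepsilon n,\qquad D_j(x):=\|T_jx\|^2-\|T_jx^\sharp\|^2-\|w^\flat\|^2.\tag{8}$$

*Proof.* W.o.p. all rows of $V$ have norm at most $2$. By (R2),
$$\sum_{j\in S}\|V^\top(b_j\circ w)\|^2\le\|B_{\operatorname{supp}w,S}\|^2\,\|\operatorname{diag}(w)V\|_F^2\le\tilde O(n)\|w\|^2 .$$
This proves (7).

For (8), first fix $x$ and a set $S$ of size $l=\lfloor m/2\rfloor$. Condition on the rows of $V$ in $\operatorname{supp}w^\sharp$, assuming that their norms are at most $2$. Let $F^2=\sum_{j\in S}\|T_jx\|^2$. Then
$$\mathbb EF^2=\sum_{j\in S}\|T_jx^\sharp\|^2+\sum_{j\in S}\|b_j\circ w^\flat\|^2=\tilde O(n).$$
Every entry $b$ of $B$ satisfies $b^2=1+b(q-p)/\sqrt{pq}$. By (R2), the last sum therefore differs from $l\|w^\flat\|^2$ by at most $\tilde O(n)\|w^\flat\circ w^\flat\|\le\tilde O(n/\sqrt k)$.

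As a function of the remaining rows of $\sqrt dV$, the variable $F$ has Lipschitz constant at most
$$d^{-1/2}\|w^\flat\|_\infty\,\|B_{\operatorname{supp}w^\flat,S}\|=\tilde O(d^{-1/4}).$$
Gaussian concentration with $u=\sqrt n\log n$ gives $|\sum_{j\in S}D_j(x)|\le\varepsilon l$, except with probability $2e^{-n\log^2n/2}$. A union bound covers all sets $S$ of size $l$ and a net of $\mathcal X_{2n}$.

Now sort the $D_j$. Since $|C|\ge2l$, each of the $l$ largest is at least the mean of the $l$ smallest, and hence at least $-\varepsilon$. Each remaining value is at most $\varepsilon$. Thus $\sum_{j\in C}(D_j-\varepsilon)_+\le2l\varepsilon$. The same holds for $-D_j$, and (8) follows. ∎

Let $\Pi$ be the projection of $\mathbb R^d$ onto $e_1^\perp$, let $\eta=1/(2\Lambda)$, and define
$$\nu(x)=\big(z_1,\ \eta\|(\Pi z,w^\sharp)\|,\ \|w^\flat\|\big)\in\mathbb R^3 .$$
Note that $\|\nu(x)\|\ge\eta\|x\|$. Let $\mathcal T$ be the set of $2n$-sparse $\lambda\in\mathbb R^C$ with
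$$\|\lambda\|_\infty\le\log n,\qquad\|\lambda\|^2\le sm+n^{2/3},\qquad\|\lambda\|_1\le\mu m+n^{2/3}.$$
Call $\Psi:\mathbb R^R\to\mathbb R$ *admissible* if it is positively homogeneous, is $n^{O(1)}$-Lipschitz, and satisfies
$$\mathbb E_\gamma\sup_{\|w\|\le1}\big(\langle\gamma,w\rangle-\Psi(w)\big)\le n^{1/4},\qquad\gamma\sim\mathcal N(0,I).$$

**Lemma 6.** *Let $(g_j)_{j\in C}$ be independent $\mathcal N(0,I_d)$ vectors, independent of $(V,\Psi)$, where $\Psi$ is admissible w.o.p. Then w.o.p., for all $x=(z,w)$ with $n$-sparse $w$,*
$$\max_{\lambda\in\mathcal T}\sum_j\lambda_j\langle T_jx,g_j\rangle\ \ge\ m\|\nu(x)\|-\sqrt{sm}\,\Psi(w^\flat)-\varepsilon n\|x\|.\tag{9}$$

*Proof.* Condition on $V$ and $\Psi$. We may assume that Lemma 5 holds, that $\Psi$ is admissible, that $\|Ve_1\|_\infty=\tilde O(d^{-1/2})$, and that all rows of $V\Pi$ have norm at least $1/2$. By homogeneity, it suffices to prove (9) with error $\varepsilon n$ on a net $\mathcal N$ of $\mathcal X_n$.

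Put $\delta=\sqrt{(d+k)/n}$, which is negligible. The set of all $x^\sharp$ has Gaussian width $O(\sqrt d+\sqrt{k\log n})=\tilde O(\delta\sqrt n)$.

**Step 1: Comparison.** Let $x,x'\in\mathcal N$. Apply (8) to $(0,0,(w^\flat-w'^\flat)/2)$ and (7) to $x^\sharp-x'^\sharp$. Using $\|a+b\|^2\le(1+\delta)\|a\|^2+(1+1/\delta)\|b\|^2$, we obtain for all $\lambda\in\mathcal T$
$$\sum_j\lambda_j^2\|T_jx-T_jx'\|^2\le sm\|w^\flat-w'^\flat\|^2+\alpha^2\|x^\sharp-x'^\sharp\|^2+\beta^2,\tag{10}$$
where $\alpha^2=\tilde O(n/\delta)$ and $\beta^2=\varepsilon n$.

With independent standard Gaussian variables and vectors $h_j,\gamma,\gamma',(\gamma_x)_{x\in\mathcal N}$, define
$$P(x,\lambda)=\sum_j\lambda_j\langle T_jx,g_j\rangle,\qquad Q(x,\lambda)=\sum_j\lambda_jh_j\|T_jx\|+G(x),$$
$$G(x)=\sqrt{sm}\,\langle\gamma,w^\flat\rangle+\alpha\langle\gamma',x^\sharp\rangle+\beta\gamma_x .$$
For equal $x$, the increments of $P$ and $Q$ have equal variances. For $x\ne x'$, the increment variance of $P$ minus that of $Q-G$ is
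$$2\sum_j\lambda_j\lambda_j'\big(\|T_jx\|\|T_jx'\|-\langle T_jx,T_jx'\rangle\big)\le\sum_j\frac{\lambda_j^2+\lambda_j'^2}2\|T_jx-T_jx'\|^2 .$$
By (10), this is at most $\mathbb E(G(x)-G(x'))^2$. Hence Lemma 2 applies, after approximating $\mathcal T$ by finite sets.

We also have
$$\mathbb E\min_x\big(G(x)+\sqrt{sm}\,\Psi(w^\flat)\big)\ge-n^{3/4}-\tilde O(\alpha\delta\sqrt n)-\tilde O(\beta\sqrt n)\ge-\varepsilon n.\tag{11}$$

**Step 2: A test vector.** By Bernstein's inequality, $(\psi(h_j))_j\in\mathcal T$ w.o.p. Use this vector as $\lambda$ in $Q$, and use $\lambda=0$ on the exceptional event. That event changes each expectation below by $o(1)$, because all variables involved have polynomially bounded second moments.

Put $\chi_j=h_j\psi(h_j)$, so that $\mathbb E\chi_j=m/|C|$ by (5). Put
$$\phi_j(x)=\big(\|T_jx^\sharp\|^2+\|w^\flat\|^2\big)^{1/2}.$$
Outside the exceptional event, $\chi$ is $2n$-sparse and $0\le\chi_j\le\log^2n$. Then (8) and the Cauchy–Schwarz inequality give
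$$\sum_j\chi_j\|T_jx\|\ge\sum_j\chi_j\phi_j(x)-\varepsilon n .$$
Likewise, (7) gives
$$\sum_j\chi_j^2(\phi_j(x)-\phi_j(x'))^2\le\tilde O(n)\Big(\|x^\sharp-x'^\sharp\|^2+(\|w^\flat\|-\|w'^\flat\|)^2\Big).$$
Symmetrize with Gaussian multipliers and apply the Sudakov–Fernique inequality conditionally on $\chi$. This yields
$$\mathbb E\max_x\sum_j(\mathbb E\chi_j-\chi_j)\phi_j(x)\le\tilde O(\delta n).$$
Writing $\operatorname{av}$ for the average over $j\in C$, we conclude that
$$\mathbb E\min_x\Big(\max_\lambda\big(Q(x,\lambda)-G(x)\big)-m\operatorname{av}\phi_j(x)\Big)\ge-\varepsilon n.\tag{12}$$

**Step 3: The average.** By convexity of the norm,
$$(\operatorname{av}\phi_j)^2\ge(\operatorname{av}\langle e_1,T_jx^\sharp\rangle)^2+(\operatorname{av}\|\Pi T_jx^\sharp\|)^2+\|w^\flat\|^2 .$$
Split $C$ into blocks of at most $n$ indices. Then (R2) shows that $\operatorname{av}b_j$, restricted to $\operatorname{supp}w^\sharp$, has norm $\tilde O(1)$. Hence the first average is $z_1+\tilde O(d^{-1/2})$.

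For the second average, let $\gamma$ be standard Gaussian in $e_1^\perp$. Then
$$\langle\gamma,T_jx^\sharp\rangle=\langle\gamma,z\rangle+\langle b_j,w^\sharp\circ V\gamma\rangle .$$
Since $k\le n/\Lambda$, condition (R3) applies. Taking expectations and using convexity again gives
$$\operatorname{av}\|\Pi T_jx^\sharp\|\ge\frac{\sqrt{\pi/2}}\Lambda\,\mathbb E\big\|(\langle\gamma,z\rangle,\ w^\sharp\circ V\gamma)\big\|\ge\eta\|(\Pi z,w^\sharp)\| .$$
Thus $\operatorname{av}\phi_j(x)\ge\|\nu(x)\|-\varepsilon$. Combining this with (11), (12) and Lemma 2, we get
$$\mathbb E\min_x\Big(\max_\lambda P(x,\lambda)-m\|\nu(x)\|+\sqrt{sm}\,\Psi(w^\flat)\Big)\ge-\varepsilon n .$$
By (7), this minimum is an $\tilde O(\sqrt n)$-Lipschitz function of $(g_j)$. Gaussian concentration completes the proof. ∎

## Appendix C: The Dual Solution

Fix $i$ and let $U$ be the basis of its class. From now on $t=t_i$, $s=s_i$ and $\mu$ correspond to $\varrho=M/m=(1+o(1))\rho$. In proofs that concern only this point, we condition on $a_i$ and rotate $\mathbb R^d$ so that $\hat a_i=e_1$. Put $\kappa=\sqrt{p/q}$, so that
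$$\mathbf 1\{r\in\Omega_j\}=\sqrt{pq}\,(\kappa+\xi_{rj}).$$
We apply Lemma 6 twice: first with the rows of $U$ as the Gaussian vectors, and then with the $a_j$.

**Lemma 7.** *W.o.p., every $n$-sparse $c\in\mathbb R^{J_i}$ with $\sum_jc_jI_{\Omega_i}y_j=pI_{\Omega_i}U\hat a_i$ satisfies*
$$|\operatorname{supp}c|\ge n/\tilde O(1),\qquad t\|c\|_1\ge\sqrt{1-s}-\varepsilon .$$

*Proof.* Let $A$ have columns $(a_j)_{j\in J_i}$. In Lemma 6 take $B=B_i^\top$ and $V=A^\top/\sqrt d$, and let $g_r$ be row $r$ of $\sqrt dU$. The parameters $\varrho$ and $s$ of that lemma then equal one. Put
$$x=(z,c),\qquad z=\kappa(Ac-e_1)/\sqrt d .$$
The equations for $c$ say that $\langle T_rx,g_r\rangle=0$ for all $r\in\Omega_i$. Therefore, for an admissible $\Psi$,
$$\sqrt m\,\|\nu(x)\|\le\Psi(c^\flat)+\varepsilon\sqrt n\,\|x\|.\tag{13}$$

The function $\Psi(c)=\|c\|_1\log n$ is admissible. It gives
$$\|x\|\le\tilde O(n^{-1/2})\|c\|_1.\tag{14}$$
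Since $c\neq0$ and $\|c\|_1\le|\operatorname{supp}c|^{1/2}\|x\|$, the first claim follows.

Next put $f=A^\top e_1$ and take
$$\Psi(c)=\sqrt m\,\|c\|+s^{-1/2}\big(t\|c\|_1-\sqrt{1-s}\,\langle f,c\rangle\big).$$
Let $\tilde h=\sqrt s\,\gamma+\sqrt{1-s}\,f$, and apply $\psi$ entrywise. Then
$$\langle\gamma,c\rangle-\Psi(c)\le s^{-1/2}\|c\|\big(\|\psi(\tilde h)\|-\sqrt{sm}\big).$$
The vector $\tilde h$ is standard Gaussian, $\psi$ is $1$-Lipschitz, and $\mathbb E\|\psi(\tilde h)\|^2=sm$. Hence $\mathbb E_\gamma(\|\psi(\tilde h)\|-\sqrt{sm})_+$ is a $1$-Lipschitz function of $f$ with mean at most one. It is at most $\log n$ w.o.p., so $\Psi$ is admissible w.o.p.

Since $\|\nu(x)\|\ge\|c^\flat\|$, inequality (13) now gives
$$\sqrt{1-s}\,\langle f,c^\flat\rangle\le t\|c\|_1+\varepsilon\sqrt n\,\|x\| .$$
Also $\langle f,c\rangle=1+\sqrt d\,z_1/\kappa$ and $|\langle f,c^\sharp\rangle|\le\tilde O(\sqrt k)\|x\|$. Thus $\langle f,c^\flat\rangle\ge1-\varepsilon\sqrt n\|x\|$. By (14), $\sqrt{1-s}\le(t+\varepsilon)\|c\|_1$, which proves the second claim. ∎

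Call $v\in\mathbb R^{\Omega_i}$ *$\varepsilon_0$-optimal* if
$$\sum_{j\in J_i}(|\langle y_j,v\rangle|-1)_+^2\le\varepsilon_0n,\qquad tp\,\langle U\hat a_i,v\rangle\ge\sqrt{1-s}-\varepsilon_0.\tag{15}$$
These vectors form a convex set. For $j\in J_i$ put $\tau_j=tU^\top I_{\Omega_j}v$, so that
$$t\langle y_j,v\rangle=\langle\tau_j,a_j\rangle .$$
Call $j$ *good* for $v$ if $\|\tau_j-\hat a_i\|\le3\sqrt s$, and *bad* otherwise.

**Lemma 8.** *Let $\Omega=\Omega_i$. W.o.p. the reduced program is feasible and all solutions of (3) are $\varepsilon$-optimal.*

*Further, let $\varepsilon_0$ be negligible. Let $E\subset\mathbb R^{\Omega_i}$ be a subspace that is independent of $(a_j)_{j\in J_i}$ given $(U,a_i)$, and let $P_E$ be the projection onto it. W.o.p., every $\varepsilon_0$-optimal $v$ satisfies*
$$pq\,t^2\|v\|^2=s\pm\varepsilon,\qquad pq\,t^2\|P_Ev\|^2=s\,\frac{\dim E}m\pm\varepsilon,\tag{16}$$
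$$\sum_{j\ \mathrm{bad}}(1+\|\tau_j\|^2)\le\varepsilon n.\tag{17}$$

*Proof.* In Lemma 6 take $B=B_i$ and $g_j=a_j$, and let $V$ consist of the rows of $U$ in $\Omega_i$. Put
$$w=t\sqrt{pq}\,v,\qquad z=\kappa U^\top w,\qquad x=(z,w).$$
Then $T_jx=\tau_j$ and $z_1=tp\langle U\hat a_i,v\rangle$. With $E^\perp$ taken in $\mathbb R^{\Omega_i}$, let
$$\Psi(w)=\sqrt{\dim E}\,\|P_Ew\|+\sqrt{m-\dim E}\,\|P_{E^\perp}w\| .$$
This function is admissible, since the expectation in the definition is at most $2$. By the Cauchy–Schwarz inequality, $\Delta:=\|w^\flat\|-\Psi(w^\flat)/\sqrt m\ge0$.

Suppose that $v$ satisfies the first inequality in (15). Then the left side of (9) is at most $t\mu m+\varepsilon n$. By (5), with $\nu=\nu(x)$,
$$\|\nu\|+\sqrt s\,\Delta\le1-s+\sqrt s\,\|w^\flat\|+\varepsilon(1+\|x\|).\tag{18}$$
Since $\|\nu\|-\sqrt s\|w^\flat\|\ge(1-\sqrt s)\eta\|x\|$, it follows that $\|x\|=\tilde O(1)$.

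In particular, the feasible set of (3) is bounded, so the reduced program is feasible. That program has an $m$-sparse minimizer, and $y_i$ is a positive multiple of $pI_{\Omega_i}U\hat a_i$. Lemma 7 and strong duality show that all solutions of (3) are $\varepsilon$-optimal.

Now let $v$ satisfy both inequalities in (15), and put $\nu_*=(\sqrt{1-s},0,\sqrt s)$. Then
$$\langle\nu,\nu_*\rangle\ge1-s+\sqrt s\,\|w^\flat\|-\varepsilon .$$
Comparing this with (18), and using $\langle\nu,\nu_*\rangle\le\|\nu\|$, gives
$$\|\nu\|-\langle\nu,\nu_*\rangle\le\varepsilon,\qquad\Delta\le\varepsilon,\qquad z_1=\sqrt{1-s}\pm\varepsilon .$$
For a unit vector $\nu_*$ we have the identity
$$\big\|\nu-\|\nu\|\nu_*\big\|^2=2\|\nu\|\big(\|\nu\|-\langle\nu,\nu_*\rangle\big).$$
So $\nu$ is within $\varepsilon$ of $\|\nu\|\nu_*$, and its first coordinate forces $\|\nu\|=1\pm\varepsilon$. Hence
$$\|z-\sqrt{1-s}\,e_1\|\le\varepsilon,\qquad\|w^\sharp\|\le\varepsilon,\qquad\|w^\flat\|=\sqrt s\pm\varepsilon .$$
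Apply the same identity to $(\|P_Ew^\flat\|,\|P_{E^\perp}w^\flat\|)$ and the unit vector $(\sqrt{\dim E/m},\sqrt{1-\dim E/m})$. Since $\Delta\le\varepsilon$, this gives (16).

Finally, define $\delta_j\ge0$ by
$$\delta_j^2=\|T_j(0,w^\sharp)\|^2+\big|\|T_j(0,w^\flat)\|^2-\|w^\flat\|^2\big| .$$
By Lemma 5, the sum of $\delta_j^2$ over any set of at most $2n$ indices is at most $\varepsilon n$. Moreover, $\|\tau_j-e_1\|\le2\sqrt s+\varepsilon+2\delta_j$. A bad index therefore has $\delta_j\ge\sqrt s/3$, and so $1+\|\tau_j\|^2=\tilde O(\delta_j^2)$. Hence there are fewer than $2n$ bad indices, and (17) follows. ∎

Call a solution of the reduced program *basic* if the vectors $I_\Omega y_j$ in its support are linearly independent. If a minimizer is supported in a set, then so is a basic minimizer.

**Lemma 9.** *W.o.p. the following hold for every basic solution. If $\Omega=\Omega_i$, its columns span $\mathbb R^{\Omega_i}$. If $\Omega=[n]$, their span has codimension $\tilde O(1)$.*

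*Proof.* Let $S$ be the support, so $|S|\le n$. In both cases the equations on $\Omega_i$ hold, so Lemma 7 gives $|S|\ge n/\tilde O(1)$.

The vectors $I_\Omega y_j$ with $j\in S\cup\{i\}$ form a circuit. By Lemma 4, applied conditionally on $U$, their span contains the column space of the block matrix
$$W=[\,I_{\Omega\cap\Omega_j}U\,]_{j\in S\cup\{i\}} .$$
Row $r\in\Omega$ of $W$ is $\iota_r\otimes u_r$, where $u_r$ is row $r$ of $U$ and $\iota_r=(\mathbf 1\{r\in\Omega_j\})_{j\in S\cup\{i\}}$.

We claim that almost surely, for every $S$ of this size, the rows with $\iota_r\ne0$ are linearly independent. Otherwise some set $R'$ of them is a circuit. Lemma 4 then gives
$$|R'|-1\ge d\cdot\operatorname{rank}(\iota_r)_{r\in R'} .$$
The entries of $\Xi$ are bounded away from zero, and centering changes the rank by at most one. Hence (R2) gives
$$2\operatorname{rank}(\iota_r)_{r\in R'}\ge\operatorname{rank}\Xi_{R',S}\ge\frac{\|\Xi_{R',S}\|_F^2}{\|\Xi_{R',S}\|^2}\ge\frac{|R'|}{\tilde O(1)} .$$
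These two bounds contradict (1), which proves the claim.

The span thus contains $\mathbb R^{\Omega\setminus R_0}$, where $R_0=\{r\in\Omega:\iota_r=0\}$. If $\Omega=\Omega_i$, then $R_0$ is empty. In general, all entries of $\Xi_{R_0,S}$ equal $-\kappa$, so (R2) gives $\kappa^2|R_0||S|\le\Lambda^2n$. Hence $|R_0|=\tilde O(1)$. ∎

By complementary slackness, (3) with $\Omega=\Omega_i$ has a unique solution $v_i$ w.o.p. On the exceptional event, set $v_i=0$.

## Appendix D: Proof of Theorem 1: A Sharp Condition for SSC-EWZF-OO

By passing to subsequences, we may assume that $\rho$ and $\Gamma$ converge, possibly to infinity. Let $\Gamma_0=\lim\Gamma$. Write $\tau_{ij}$ for the vector $\tau_j$ associated with $v_i$. W.o.p., $|\langle\hat a_i,\hat a_{i'}\rangle|\le\varepsilon$ for all $i\ne i'$.

**Step 1: Individual points.** Let $j$ belong to a class other than that of $i$, with basis $U'$. Apply (16) with $E=\mathbb R^{\Omega_i\cap\Omega_j}$, and then apply (4). W.o.p.,
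$$\|U'^\top I_{\Omega_j}v_i\|^2=(p+o(1))\|v_i\|^2=(1+o(1))\frac{s_i}{q\,t_i^2}.\tag{19}$$
Condition on all bases and on the class of $i$. The variables $\langle y_j,v_i\rangle$, for $j$ in other classes, are then independent centered Gaussians with variances (19). If $\rho\to\infty$, then (6) gives
$$\mathbb P\big(|\langle y_j,v_i\rangle|\ge1\big)=\exp\big(-(1+o(1))\,q\log^2\rho\big)=N^{-(1+o(1))\Gamma}.\tag{20}$$
If $\rho$ is bounded, this probability is bounded away from zero.

There are between $N/2$ and $N$ such indices $j$. Lemma 1 and the uniqueness of $v_i$ now give (c). If $\Gamma_0>2$, a union bound over the pairs $(i,j)$ shows that all points pass.

**Step 2: Connectivity.** Let $\Gamma_0>2$, so that $s_i\to0$. Suppose that all points pass but some class is disconnected. Then this class contains a set $I$ of size $l$, with $1\le l\le(M+1)/2$, such that the chosen minimizer of each $i\in I$ is supported in $I$.

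For a fixed set $I$, let $\mathcal E_I$ be the event that the following hold.

- For each $i\in I$, program (3) with only the constraints $j\in I\setminus\{i\}$ has a unique solution $v_i^I$.
- Each $v_i^I$ has at most $\varepsilon n$ bad indices in $J_i$.
- $|\langle\hat a_i,\hat a_{i'}\rangle|\le\varepsilon$ for all distinct $i,i'\in I$.

This event and the vectors $v_i^I$ depend only on $U$ and $(a_j)_{j\in I}$.

For a set $I$ that disconnects the class, each $i\in I$ has a basic minimizer supported in $I$. On the events of Lemmas 8 and 9, it follows that $v_i^I=v_i$ and that $\mathcal E_I$ holds. In particular,
$$|\langle y_j,v_i^I\rangle|\le1\quad\text{for all }i\in I\text{ and all }j\notin I\text{ in the class}.\tag{21}$$
It remains to sum over $I$ the probability that both $\mathcal E_I$ and (21) hold.

Condition on $U$ and $(a_j)_{j\in I}$, and assume $\mathcal E_I$. At most $2\varepsilon n$ indices $j$ are bad for more than half of the $i\in I$. So at least $M/3$ indices $j\notin I$ are good for at least $l/2$ of them.

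For such a $j$, the corresponding variables $t_i\langle y_j,v_i^I\rangle$ are jointly Gaussian, with variances $1+o(1)$ and correlations $o(1)$. By Lemma 3, the index $j$ violates (21) with probability at least
$$0.99\,(1-e^{-l\omega/2}),\qquad\omega=\rho^{-1+o(1)} .$$
These events are independent over $j$.

If $l\omega\ge20$, this probability is at least $63/64$. All such sets $I$ together contribute at most $2^{M+1}64^{-M/3}=2^{1-M}$.

If $l\omega<20$, the probability is at least $l\omega/21$. These sets contribute at most
$$\sum_{l\ge1}(M+1)^l\,e^{-l\omega M/63} .$$
Since $\omega M=n^{1+o(1)}$, both contributions are smaller than every power of $1/n$. A union bound over the classes proves (a).

**Step 3: Near orthogonality of the dual solutions.** For (b), the case $\Gamma_0<1$ follows from (c). So assume that $1\le\Gamma_0<2$. Then $1/\rho$ is negligible. We claim that w.o.p.
$$|\langle v_i,I_{\Omega_j}v_{i'}\rangle|\le\varepsilon\qquad\text{for all }i\ne i'\text{ and all }j.\tag{22}$$
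If $i$ and $i'$ lie in different classes, this is (16) with $E=\operatorname{span}(I_{\Omega_i\cap\Omega_j}v_{i'})$.

Suppose that they lie in the same class. We approximate $v_i$ and $v_{i'}$ by conditionally independent vectors. Let $(\bar a_j)$ be an independent copy of $(a_j)$, and let
$$H=\{a:|\langle a,\hat a_{i'}\rangle|>t_{i'}/2\} .$$
This set has Gaussian measure $\rho^{-1/4+o(1)}$. For $j\ne i,i'$ in the class, put
$$(a_j^1,a_j^2)=\begin{cases}(\bar a_j,a_j)&\text{if }a_j\in H\text{ or }\bar a_j\in H,\\ (a_j,\bar a_j)&\text{otherwise.}\end{cases}$$
Also put $a^1_{i'}=\bar a_{i'}$ and $a^2_i=\bar a_i$.

Swapping an exchangeable pair on a symmetric event preserves its law. Hence, given $(U,a_i,a_{i'})$, the families $(a^1_j)_{j\in J_i}$ and $(a^2_j)_{j\in J_{i'}}$ are independent and standard Gaussian. Let $v^1$ solve (3) for $i$ with the first family, and let $v^2$ solve (3) for $i'$ with the second.

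We show that w.o.p. $v_i$ is $\varepsilon$-optimal for the first family and $v_{i'}$ is $\varepsilon$-optimal for the second. The second inequality in (15) does not depend on the family. For the first inequality, condition on the original data. A constraint can be violated only if it uses $\bar a_j$. For good indices $j\ne i,i'$ there are three cases.

- For $v_i$, with $a_j\in H$, a violation has probability $\rho^{-1+o(1)}$. W.o.p. there are at most $M\rho^{-1/4+o(1)}$ such indices.
- For $v_i$, with $a_j\notin H$, a violation requires both $\bar a_j\in H$ and $|\langle\tau_{ij},\bar a_j\rangle|>t_i$. Since $\langle\tau_{ij},\hat a_{i'}\rangle=o(1)$, this has probability at most $\rho^{-5/4+o(1)}$.
- For $v_{i'}$, a violation requires $\bar a_j\notin H$, and hence $|\langle\tau_{i'j}-\hat a_{i'},\bar a_j\rangle|>t_{i'}/2$. This has probability at most $2e^{-t_{i'}^2/(72s_{i'})}\le\rho^{-2}$.

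By Chernoff's inequality, w.o.p. at most $n\rho^{-1/5}+\sqrt n\le\varepsilon n$ good constraints are violated, including those with $j\in\{i,i'\}$. Also, w.o.p. $|\langle\tau,\bar a_j\rangle|\le\|\tau\|\log n$ for $\tau=\tau_{ij}$ and $\tau=\tau_{i'j}$. Together with (17) for the bad indices, this proves the first inequality in (15).

Now $v_i$, $v^1$ and their midpoint are all $\varepsilon$-optimal for the first family. By (16), their squared norms agree up to $\varepsilon$. The parallelogram law gives $\|v_i-v^1\|\le\varepsilon$. In the same way, $\|v_{i'}-v^2\|\le\varepsilon$. Finally, apply (16) to the first family with $E=\operatorname{span}(I_{\Omega_i\cap\Omega_j}v^2)$. This gives $|\langle v^1,I_{\Omega_j}v^2\rangle|\le\varepsilon$, and (22) follows.

**Step 4: A false connection.** Let $I$ be the union of $\lfloor L/2\rfloor$ classes, so that $N/3\le|I|\le N/2$. Condition on all bases and on the points in $I$.

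Fix $j\notin I$. The variables $(\langle y_j,v_i\rangle)_{i\in I}$ are jointly Gaussian with variances (19). Their correlations are $o(1)$, by (22) and by (4) applied to the vectors $I_{\Omega_j}(v_i\pm v_{i'})$. By Lemma 3, one of them exceeds $1$ with probability at least
$$0.99\big(1-\exp(-N^{1-\Gamma_0+o(1)})\big).$$
These events are independent over the at least $N/2$ indices $j\notin I$. Since $\Gamma_0<2$, the sum of their probabilities tends to infinity. So one of them occurs with probability tending to one, and Lemma 1 gives (b). ∎

## Appendix E: Proof of Theorem 2: The In-Radius Condition

We begin with a construction that is also used in Appendix F. Let $\Omega$ be $\Omega_i$ or $[n]$. For $f\in\mathbb R^\Omega$ put
$$\tilde f=f-\frac d{|\Omega|}I_\Omega UU^\top f .$$
Suppose that $|\Omega\cap\Omega_j|=(p+o(1))|\Omega|$. Since $d=o(n)$, w.o.p. $(d/|\Omega|)U^\top I_{\Omega\cap\Omega_j}U=pI+o(1)$ in spectral norm. Therefore
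$$U^\top I_{\Omega_j}\tilde f=\sqrt{pq}\,U^\top(\xi_j\circ f)+o(\|U^\top f\|).\tag{23}$$

Take $\Omega=\Omega_i$, and let $f$ be its indicator vector. By (R1), (4) and (23), w.o.p.
$$\|\tilde f\|^2=(1+o(1))m,\qquad\|U^\top I_{\Omega_j}\tilde f\|^2=(1+o(1))pq\,m\quad(j\in J_i).$$
A Gaussian union bound then gives, with probability tending to one,
$$r_i\le\max_{j\in J_i}\frac{|\langle y_j,\tilde f\rangle|}{\|\tilde f\|}\le(1+o(1))\sqrt{2pq\log M} .$$
By (19), $\mu_i$ is conditionally the largest absolute value of at least $M$ independent centered Gaussians with variance $p+o(1)$. Thus $\mu_i\ge(1-o(1))\sqrt{2p\log M}$ with probability tending to one. ∎

## Appendix F: Proof of Theorem 3: Failure of SSC-EWZF

Here $\Omega=[n]$. If the reduced program is infeasible, then $i$ fails. Otherwise let $\mathcal F$ be the solution set of (3). By Lemma 9 and complementary slackness, $\dim\mathcal F=\tilde O(1)$. Rotate so that $\hat a_i=e_1$, and put $u=\sqrt d\,Ue_1\sim\mathcal N(0,I_n)$. The estimates in Steps 1 and 2 hold with probability tending to one and involve only the class of $i$.

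**Step 1: The dual value.** By (R1), for $j\ne i$ the sums $\sum_r\xi_{ri}$ and $\sum_r\xi_{ri}\xi_{rj}$ are $\tilde O(\sqrt n)$. The sums $\sum_r\xi_{ri}^2$ and $\sum_r\xi_{ri}^2\xi_{rj}^2$ are $n+\tilde O(\sqrt n)$. By Bernstein's inequality, all four estimates remain true with weights $u_r^2$.

Take $f=\xi_i\circ u$, which is independent of the last $d-1$ columns of $U$. Treating the first column separately, we get $\|U^\top f\|=O(\sqrt n)$ and $\|U^\top(\xi_j\circ f)\|^2=(1+o(1))n$ for $j\in J_i$.

By (23), each $\langle y_j,\tilde f\rangle$ with $j\in J_i$ has conditional variance $(1+o(1))pqn$. The first coordinate of (23) with $j=i$ gives $\langle I_{\Omega_i}u,\tilde f\rangle=(1+o(1))\sqrt{pq}\,n$. Rescaling $\tilde f$ to be feasible shows that every $v\in\mathcal F$ satisfies
$$\langle I_{\Omega_i}u,v\rangle\ge(1-o(1))\sqrt{\frac n{2\log M}}.\tag{24}$$

**Step 2: The dual norm.** Let $\alpha_j=\langle a_j,e_1\rangle$, and put
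$$\bar y=\frac{\sqrt d}M\sum_{j\in J_i}\alpha_jy_j=\frac1M\sum_{j\in J_i}\alpha_j^2I_{\Omega_j}u+\frac{\sqrt d}M\sum_{j\in J_i}\alpha_jI_{\Omega_j}U\Pi a_j .$$
By (R1) and Bernstein's inequality, the first term on the right is within $o(\sqrt n)$ of $pu$. The second has mean squared norm at most $dn/M=O(d)$. So $\|\bar y-pu\|=o(\sqrt n)$.

Feasibility gives $|\langle\bar y,v\rangle|=O(\sqrt d)$. Since $I_{\Omega_i}u=pu+\sqrt{pq}\,f$, we obtain
$$\langle I_{\Omega_i}u,v\rangle\le O(\sqrt d)+(1+o(1))\sqrt{pqn}\,\|v\| .$$
Together with (24) and (1), this gives
$$\|v\|^2\ge\frac{1-o(1)}{2pq\log M}\qquad(v\in\mathcal F).$$

Fix another class $K$ and constants $q<q_1<q_2<1$. By (R1), the average of $\|I_{\Omega_j}v\|^2$ over $j\in K$ is $(p+o(1))\|v\|^2$. Each term is at most $\|v\|^2$. Hence, for every $v\in\mathcal F$, a fixed positive fraction of the indices $j\in K$ satisfy
$$\|I_{\Omega_j}v\|^2\ge\frac1{2q_1\log M}.\tag{25}$$

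**Step 3: Every dual solution is cut off.** Suppose that $i$ does not fail. By Lemma 1, some $v\in\mathcal F$ satisfies $|\langle y_j,v\rangle|\le1$ for all $j\in K$. Let $v_*$ be the shortest such vector.

For $I\subset K$, let $v_I$ be the shortest vector of $\mathcal F$ that satisfies the constraints in $I$, if there is one. Apply Helly's theorem to the convex sets
$$\{v\in\mathcal F:\ \|v\|<\|v_*\|,\ |\langle y_j,v\rangle|\le1\},\qquad j\in K,$$
whose intersection is empty. It gives $v_*=v_I$ for some $I$ with $|I|\le\dim\mathcal F+1$. There are $e^{\tilde O(1)}$ such sets.

Fix one of them, and condition on the class of $i$ and on $(a_j,y_j)_{j\in I}$. This determines $v_I$. The restriction of the basis $U'$ of $K$ to $\{a_j:j\in I\}^\perp$ keeps its Gaussian law, and this space has dimension $d-\tilde O(1)$. Hence, for a constant $c>0$ and except with probability $Ne^{-cd}$, every $j$ satisfying (25) for $v_I$ has
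$$\|U'^\top I_{\Omega_j}v_I\|^2\ge\frac1{2q_2\log M} .$$

Now condition also on $U'$. Each such $j\notin I$ independently has $|\langle y_j,v_I\rangle|>1$ with probability at least $M^{-q_2+o(1)}$. So $v_I$ satisfies all the constraints of $K$ with probability at most
$$Ne^{-cd}+\exp\big(-M^{1-q_2+o(1)}\big).$$
By (1), this still tends to zero after multiplication by $e^{\tilde O(1)}$. ∎

## Appendix G: Proof of Corollary 1: Independent Sampling

Take $\Lambda=\log^2n$. The entries of $\Xi$ are independent and bounded, with mean zero and variance one. Condition (R1) follows from Hoeffding's inequality.

A fixed set of $n$ columns has norm $O(\sqrt n+u)$ except with probability $2e^{-u^2}$. Take $u^2=2n\log N$ and sum over the at most $N^n$ sets. This gives (R2).

For (R3), condition on $\Omega_i$ and fix a unit vector $(\alpha,w)$. The variables $\alpha+\langle b_j,w\rangle$ are independent, with second moment one and bounded fourth moment. By the Paley–Zygmund inequality, each has absolute value at least $1/2$ with probability at least a constant $c>0$. Since $|C|\ge pn/2$, their average absolute value is at least $c/4$ except with probability $e^{-c'n}$, for a constant $c'>0$.

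On each support, this average is $O(\sqrt n)$-Lipschitz in $(\alpha,w)$. Nets of mesh $1/n$ for all supports of size at most $n/\Lambda$ have $e^{O(n/\log n)}$ points in total. A union bound proves (R3). ∎
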